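# Understanding geometric and statistical skews through short proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can depend on a spurious feature even when the invariant features determine the label. Nagarajan, Andreassen and Neyshabur (2021) explain this with two main theorems, one on *geometric* skews and one on *statistical* skews. We give short, self-contained proofs of the full forms of both. For geometric skews, one triangle inequality determines the sign of the spurious weight, and the bounds then follow by rescaling. For statistical skews, a substitution makes the equation for the spurious weight linear, and both bounds follow from a single exact limit. No theorem on the implicit bias of gradient descent is assumed.

## 1 Introduction

A classifier trained on pictures of cows in pastures may fail to recognize a cow on a beach (Beery et al., 2018). The animal's shape was enough to label every training image, so why did the classifier use the background?

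Nagarajan et al. (2021), henceforth NAN, give two answers for linear models. If the examples with an atypical background can be fit with small norm, the max-margin classifier saves norm by using the background. If those examples are just as hard as the rest but less frequent, gradient descent still picks up the background, and its relative influence decays only like $1/\ln t$. These are their Theorems 1 and 2, stated in full as their Theorems 3 and 4.

**Our contributions.** We prove both full statements, and in each case the simpler argument gives somewhat more.

1. For geometric skews, NAN tune a mixing parameter, bound the magnitude of the spurious weight by cases, and repeat the argument to find its sign. We settle the sign first, which removes the cases and the repetition and weakens the hypothesis.
2. For statistical skews, NAN import an asymptotic expansion of the trajectory, prove an upper bound by a barrier argument, and feed that bound into a nonlinear differential inequality. We replace the expansion by a few lines of calculus and the other two steps by one identity. This also gives the exact constant in the $1/\ln t$ rate.

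Sections 4 and 5 explain the ideas. App A contains the full statements and complete proofs.

## 2 Related Work

**Spurious features in linear models.** The closest work is NAN, whose proofs are the only ones we know of for these theorems in full generality. We keep several of their ideas: comparison with a classifier that uses the shortcut and corrects the minority, the argument for the geometric upper bound, and the factorization of the loss with its equilibrium $\frac12\ln\frac p{1-p}$. Park et al. (2023, supplementary Proposition 1) obtain convergence to this equilibrium when the invariant feature is a scalar equal to the label. Sagawa et al. (2020) and Puli et al. (2023) use norm comparisons to explain shortcut learning in models with noise features.

**Implicit bias of gradient descent.** NAN use the expansion $\mathbf w(t)=\hat{\mathbf w}\ln t+O(\ln\ln t)$ of Soudry et al. (2018), where $\hat{\mathbf w}$ is the max-margin classifier. We need only its leading term, which we prove by comparing the growth of the norm with the decay of the loss. That comparison is not ours. It goes back to Telgarsky (2013) and Gunasekar et al. (2018), and is developed in Nacson et al. (2019), Lyu & Li (2020) and Ji & Telgarsky (2021).

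## 3 Easy-to-learn datasets

**Notations.** Let $S$ be a multiset of $n$ examples $(\mathbf x,y)$, with $\mathbf x=(\mathbf x_{\rm inv},x_{\rm sp})\in\mathbb R^d\times\mathbb R$ and $y\in\{-1,1\}$. Classifiers have the form
$$h(\mathbf x)=\mathbf w_{\rm inv}\cdot\mathbf x_{\rm inv}+w_{\rm sp}x_{\rm sp}+b.$$
As in NAN, the bias $b$ is free in the geometric setting and is zero in the statistical setting. We write $\|h\|$ for the Euclidean norm of $\mathbf w=(\mathbf w_{\rm inv},w_{\rm sp})$, and call $h$ *invariant* if $w_{\rm sp}=0$.

We say that $h$ *has margin $\lambda$* on $T\subseteq S$ if $yh(\mathbf x)\ge\lambda$ throughout $T$. The *max-margin classifier* has least norm among those with margin $1$ on $S$.

Of the properties of NAN's easy-to-learn tasks, we use only the following two.

**Constraint 1. (Invariant features separate the data.)** Some invariant classifier has positive margin on $S$.

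This makes every least-norm problem below feasible. The feasible weight vectors form a polyhedron, so the optimal weight vector exists and is unique.

**Constraint 2. (Binary spurious coordinate.)** There is $\mathcal B>0$ with $x_{\rm sp}\in\{-\mathcal B,\mathcal B\}$ on $S$.

Thus $S$ splits into $S_{\rm maj}$, where $yx_{\rm sp}=\mathcal B$, and $S_{\rm min}$, where $yx_{\rm sp}=-\mathcal B$. Throughout, we put
$$s:=\mathcal Bw_{\rm sp}.$$
The spurious feature adds $s$ to each majority margin and subtracts $s$ from each minority margin.

## 4 Geometric skews via a triangle inequality

Let $V$ be the least norm of an invariant classifier with margin $1$ on $S$. Let $\kappa_1V$ be the least norm when only the minority must be fit, and $\tilde\kappa_1V$ the least norm when the majority must also keep margin $0$.

Could the max-margin classifier have $s<0$? Its invariant part would then have surplus margin on the majority and might fall short on the minority. If the minority is cheap to fit, we can repair the shortfall and scale away the surplus. The result is a feasible classifier of smaller norm, which is impossible. So $s\ge0$, and the invariant part has margin $1-s$ everywhere. It therefore has norm at least $(1-s)V$, which is too large to compete with the shortcut unless $s$ is large.

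**Theorem 1. (informal)** *If the minority group is sufficiently cheap to fit, the max-margin classifier satisfies*
$$1-2\tilde\kappa_1-\frac1{\mathcal BV}\;\le\;\mathcal Bw_{\rm sp}\;\le\;\frac1{\kappa_1}-1.$$

App A.1 gives the precise statement and its proof.

## 5 Statistical skews via a linear equation

Now suppose that both groups have the same distribution of invariant features, and that the majority makes up a fraction $p$ of the data. As a function of $s$, the exponential loss $L$ is proportional to $\cosh(s-\theta)$, where $\theta=\frac12\ln\frac p{1-p}$. Consequently $\sinh(s-\theta)$ obeys a linear equation under gradient flow, with decay rate $\mathcal B^2L$.

The loss decays only like $1/t$, so its integral diverges and $s$ converges to $\theta$. Meanwhile the margins grow like $\ln t$. Dividing one by the other gives the result.

**Theorem 2. (informal)** *Without geometric skews, gradient flow on the exponential loss satisfies, on every training example,*
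$$\frac{\mathcal Bw_{\rm sp}(t)}{|\mathbf w_{\rm inv}(t)\cdot\mathbf x_{\rm inv}|}=(1+o(1))\,\frac{\ln\frac p{1-p}}{2\,(y\hat{\mathbf w}\cdot\mathbf x)\ln t}.$$

App A.2 gives the precise statement and its proof. As $p\to1$, the coefficient in NAN's lower bound stays bounded, while the one in their upper bound diverges. Theorem 2 shows that the upper bound has the correct dependence on $p$.

## 6 Conclusions and future work

Both failure modes follow from elementary arguments that use only separability and the binary form of the spurious feature, together with matching group distributions in the statistical case. Like NAN's general theorem, our statistical result concerns the exponential loss at large times. We have not revisited their supplementary two-dimensional calculations. It would be interesting to find an equally short treatment of datasets that have both skews, where the loss no longer factorizes.

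## A Proofs

Constraints 1 and 2 are assumed throughout.

### A.1 Proof of Theorem 1 on geometric skews

For $T\subseteq S$, let $v(T)$ be a least-norm invariant classifier with margin $1$ on $T$. Define $\tilde v(T)$ in the same way, with the extra requirement of margin $0$ on $S\setminus T$. In particular, $\|\tilde v(S)\|=\|v(S)\|$. Put
$$V=\|v(S)\|,\qquad \kappa_1=\frac{\|v(S_{\rm min})\|}V,\qquad \tilde\kappa_1=\frac{\|\tilde v(S_{\rm min})\|}V,\qquad c_1=\frac1{2\mathcal BV}.$$
As in NAN, these ratios presuppose $V>0$, that is, that both labels occur. We read $1/\kappa_1$ as $\infty$ if $\kappa_1=0$.

**Theorem 3. (full form of Theorem 1)** *The max-margin classifier satisfies*
$$
\begin{aligned}
\mathcal Bw_{\rm sp}&\ge\max\Big(1-2\sqrt{\tilde\kappa_1^2+c_1^2},\ 0\Big)&&\text{if }\ \tilde\kappa_1\le\tfrac12,\\
|\mathcal Bw_{\rm sp}|&\le\min\big(1/\kappa_1-1,\ \mathcal BV\big)&&\text{if }\ \|v(S_{\rm min})\|\le\|v(S_{\rm maj})\|.
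\end{aligned}
$$

**Remark 1.** This contains NAN's Theorem 3. The upper bound and its hypothesis are theirs. For the lower bound they assume
$$\tilde\kappa_2:=\frac{\|\tilde v(S_{\rm min})\|}{\|\tilde v(S_{\rm maj})\|}\le\sqrt{\tfrac14-c_2^2},\qquad c_2:=\frac1{2\mathcal B\|\tilde v(S_{\rm maj})\|}.$$
Since $\|\tilde v(S_{\rm maj})\|\le V$, this implies $\tilde\kappa_1\le\tilde\kappa_2\le\frac12$. Their stated conclusion has $\tilde\kappa_1$ in place of $\tilde\kappa_1^2$ and so is weaker, although the square already appears in their proof.

*Proof.* If an invariant classifier has margin $\lambda$ on $T$, its norm is at least $\lambda\|v(T)\|$. For $\lambda>0$, divide the classifier by $\lambda$; for $\lambda\le0$ the claim is trivial. We call this *rescaling*.

Write the max-margin classifier as $f+s\,x_{\rm sp}/\mathcal B$ with $f$ invariant. Then
$$f\text{ has margin }1-s\text{ on }S_{\rm maj}\text{ and margin }1+s\text{ on }S_{\rm min}.\tag{1}$$
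Let $g=2\tilde v(S_{\rm min})$, which has margin $0$ on $S_{\rm maj}$, margin $2$ on $S_{\rm min}$, and norm $2\tilde\kappa_1V$. Both $v(S)$ and $g+x_{\rm sp}/\mathcal B$ have margin $1$ on $S$, so optimality gives
$$\|f\|^2+s^2/\mathcal B^2\le\min\big(V^2,\ 4V^2(\tilde\kappa_1^2+c_1^2)\big).\tag{2}$$

**Lower bound.** Suppose $s<0$. By (1), $f+|s|g$ has margin $1+|s|$ on both groups. Also $\|f\|<V$ by (2), and $\|g\|\le V$ by hypothesis. Rescaling gives the contradiction
$$(1+|s|)V\le\|f\|+|s|\,\|g\|<(1+|s|)V.$$
Hence $s\ge0$, and $f$ has margin $1-s$ on all of $S$. Rescaling and (2) now give $(1-s)V\le\|f\|\le2V\sqrt{\tilde\kappa_1^2+c_1^2}$.

**Upper bound.** By (1), $f$ has margin $1+|s|$ on one of the groups. Rescaling, the hypothesis and (2) give $(1+|s|)\kappa_1V\le\|f\|\le V$. The bound $|s|\le\mathcal BV$ is immediate from (2). ∎

### A.2 Proof of Theorem 2 on statistical skews

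Here $b=0$. Let $\hat{\mathbf w}$ be the max-margin classifier, and let $\mathcal M=\max_{(\mathbf x,y)\in S}y\hat{\mathbf w}\cdot\mathbf x$. Training is by gradient flow:
$$\dot{\mathbf w}=-\nabla L(\mathbf w),\qquad \mathbf w(0)=0,\qquad L(\mathbf w)=\frac1n\sum_{(\mathbf x,y)\in S}e^{-y\mathbf w\cdot\mathbf x}.$$

**Theorem 4. (full form of Theorem 2)** *Suppose that $\mathbf x_{\rm inv}$ has the same empirical distribution on $S_{\rm maj}$ as on $S_{\rm min}$. Let $p=|S_{\rm maj}|/n\in[\frac12,1)$ and $\theta=\frac12\ln\frac p{1-p}$. Then for every $(\mathbf x,y)\in S$,*
$$\lim_{t\to\infty}\ \ln(1+t)\,\frac{\mathcal Bw_{\rm sp}(t)}{|\mathbf w_{\rm inv}(t)\cdot\mathbf x_{\rm inv}|}=\frac{\theta}{y\hat{\mathbf w}\cdot\mathbf x}.\tag{3}$$
*Moreover, for all sufficiently large $t$, all $(\mathbf x,y)\in S$ and all $c\ge0$,*
$$\frac{\ln\frac{c+p}{c+\sqrt{p(1-p)}}}{2\mathcal M\ln(1+t)}\;\le\;\frac{\mathcal Bw_{\rm sp}(t)}{|\mathbf w_{\rm inv}(t)\cdot\mathbf x_{\rm inv}|}\;\le\;\frac{\ln\frac p{1-p}}{\ln(1+t)}.\tag{4}$$

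**Remark 2.** Taking $c=2(2\mathcal M-1)/\mathcal B^2$ in (4) gives NAN's Theorem 4, with the absolute constants $\frac12$ and $1$ in their $\Omega(\cdot)$ and $\mathcal O(\cdot)$. As in their result, how large $t$ must be depends on $S$.

*Proof.* We write $L$ for $L(\mathbf w(t))$ and put $R=\max_S\|\mathbf x\|$.

**The loss.** The vector $\mathbf z=\dot{\mathbf w}/L$ is a convex combination of the vectors $y\mathbf x$. Hence $\hat{\mathbf w}\cdot\mathbf z\ge1$, and so $1/\|\hat{\mathbf w}\|\le\|\mathbf z\|\le R$. Since $\dot L=-\|\dot{\mathbf w}\|^2$, we have $\frac d{dt}(1/L)=\|\mathbf z\|^2$. Therefore
$$1+t/\|\hat{\mathbf w}\|^2\le 1/L\le1+R^2t.$$
In particular $\|\dot{\mathbf w}\|\le R$, so the flow exists for all time, and
$$\int_0^\infty L\,dt=\infty,\qquad \phi:=\ln(1/L)=\ln(1+t)+O(1).\tag{5}$$

**The numerator.** By Constraint 1, $\mathbf x_{\rm inv}$ determines $y$, so $y\mathbf x_{\rm inv}$ has the same distribution in both groups. Thus $L$ is a function of $\mathbf w_{\rm inv}$ multiplied by
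$$pe^{-s}+(1-p)e^{s}=2\sqrt{p(1-p)}\,\cosh(s-\theta).$$
It follows that $\dot s=-\mathcal B^2\,\partial L/\partial s=-\mathcal B^2L\tanh(s-\theta)$, that is, $\frac d{dt}\sinh(s-\theta)=-\mathcal B^2L\sinh(s-\theta)$. Solving this linear equation with $s(0)=0$ gives
$$\sinh(\theta-s(t))=\sinh(\theta)\,\exp\Big(-\mathcal B^2\int_0^tL\,d\tau\Big).\tag{6}$$
By (5), $s(t)\to\theta$.

**The denominator.** We have $\dot\phi=\|\dot{\mathbf w}\|\,\|\mathbf z\|\ge\|\dot{\mathbf w}\|/\|\hat{\mathbf w}\|$, and $e^{-y\mathbf w\cdot\mathbf x}\le nL$ for each example. Integrating the first inequality and taking logarithms in the second gives
$$\|\mathbf w\|\le\phi\,\|\hat{\mathbf w}\|,\qquad y\mathbf w\cdot\mathbf x\ge\phi-\ln n.$$
So $\mathbf w/\phi$ is bounded, and each of its limit points as $t\to\infty$ has norm at most $\|\hat{\mathbf w}\|$ and margin $1$ on $S$. The only such vector is $\hat{\mathbf w}$, so $\mathbf w/\phi\to\hat{\mathbf w}$. Since $s$ is bounded, (5) yields
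$$\frac{y\,\mathbf w_{\rm inv}\cdot\mathbf x_{\rm inv}}{\ln(1+t)}=\frac{y\mathbf w\cdot\mathbf x\mp s}{\ln(1+t)}\longrightarrow y\hat{\mathbf w}\cdot\mathbf x\in[1,\mathcal M].$$
Together with $s\to\theta$, this proves (3).

**The two bounds.** If $p=\frac12$, then $s\equiv0$ by (6), and all three terms of (4) vanish. Otherwise $\theta>0$, and the limit in (3) lies strictly between $\theta/(2\mathcal M)$ and $2\theta$ for each of the finitely many examples. This gives (4), because
$$\frac{c+p}{c+\sqrt{p(1-p)}}\le\frac p{\sqrt{p(1-p)}}=e^\theta.\qquad∎$$
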